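\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\ca}{\mathrm{c}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{The Worst-Case Advantage of Non-Causal over Causal\\ Side Information in Multiuser Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genie arguments bound the capacity advantage of non-causal over causal side information $S$ by the entropy of the part of $S$ that the receivers lack. For a single user, the true advantage is at most logarithmic in this entropy. We show that with several users the genie bounds are attained. Our results concern finite memoryless channels with i.i.d.\ side information. They are worst-case over the channel, and they hold for a fixed number of users up to an additive term of order $\log\log|\cS|$.

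For the two-user multiple access channel with a common or one-sided state, and for the physically degraded relay channel with an informed source and relay, the largest advantage is $H(S|S_R)$, where $S_R$ is the receiver's side information. For the broadcast channel with $K\ge2$ private messages, where receiver $k$ knows $S_k$ and the transmitter knows $S=(S_1,\dots,S_K)$, the largest advantage in sum capacity is $\sum_kH(S|S_k)$. These statements hold for every distribution of the side information, and the converses cover all causal codes. When only a common message is broadcast, the genie bound is not attained, and we find the best constants. They are $1-1/K$ in front of $\max_kH(S|S_{R,k})$ and an explicit $\gamma_K$ in front of $H(S)$, with $\gamma_2=1/4$. Finally, non-causal side information can multiply the broadcast sum capacity by $K$, and by no more.
\end{abstract}

\section{Introduction}
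A transmitter that knows the channel state may learn it one symbol at a time, as in Shannon's model \cite{Shannon}, or all at once, as in the model of Gel'fand and Pinsker \cite{GP}. Jafar \cite{Jafar} asked how far apart the two capacities can be and gave an answer that does not depend on the channel. The two capacities agree when the receiver also knows the transmitter's side information $S$. A genie who supplies $S$ to a receiver that already knows $S_R$ adds at most $H(S|S_R)$ to either capacity. Hence knowing the future is worth at most $H(S|S_R)$ bits per channel use. He obtained the same bound for the multiple access channel with independent side information and for the physically degraded relay channel. For the general broadcast channel the first step was left open. It was recently supplied by Lapidoth, Ni and Wang \cite{LNW}.

For one user the genie bound is far from the truth. The strong functional representation lemma of Li and El Gamal \cite[Sec.~V]{LEG} turns a Gel'fand--Pinsker auxiliary variable into a Shannon strategy at a loss logarithmic in $H(S)$. One might expect the same of networks, but the argument starts from a single-letter capacity formula. Such formulas are known for some degraded channels \cite{Steinberg,SK}. In general the binning schemes of \cite{SS,NEC} give only inner bounds, and Marton's bound is not tight even without a state \cite{HLL}. The causal side is also difficult, because a multiuser code can profit from past states, so that Shannon strategies need not be optimal \cite{LS}.

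We compare the two capacities without computing either of them in general. The paper is organized around three questions.
\begin{enumerate}
\item {\it Tightness:} With several users, can the future be worth every bit that the genie bound allows?
\item {\it Common message:} Does the answer change when all receivers want the same message?
\item {\it Multiplicative gain:} By what factor can knowledge of the future increase the broadcast sum capacity?
\end{enumerate}
Table~\ref{tab} answers the first two questions. The answer to the third is the number of receivers, up to a logarithmic term (Theorem~\ref{thm:ratio}).

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
Setting & Largest advantage & Reference\\
\hline
Single user & $0$ & \cite{LEG}, Section~\ref{sec:single}\\
Multiple access, common or one-sided state, sum rate & $H(S|S_R)$ & Theorem~\ref{thm:mac}\\
Degraded relay, $S$ at source and relay & $H(S|S_R)$ & Theorem~\ref{thm:relay}\\
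Broadcast, sum rate, $S=(S_1,\dots,S_K)$, $S_{R,k}=S_k$ & $\sum_kH(S|S_k)$ & Theorem~\ref{thm:private}\\
Broadcast, common message & $(1-\frac1K)\max_kH(S|S_{R,k})$ & Theorem~\ref{thm:common}\\
The same, no receiver side information & $\gamma_KH(S)$ & Theorem~\ref{thm:common}\\
\hline
\end{tabular}
\caption{The largest value of $C^{\nc}-C^{\ca}$ over finite memoryless channels with i.i.d.\ side information, up to $O(\log\log|\cS|)$ for fixed $K\ge2$. The first four rows hold for every distribution of the side information. The last two give the best constant that is valid for all distributions. The constant $\gamma_K$ is defined in (\ref{eq:gamma}).}\label{tab}
\end{table}

All the lower bounds come from one construction. Its starting point is an idea that Feige and Verbitsky \cite{FV} used to show that parallel repetition can fail to make a two-prover game much harder: each answer is a list of questions, and a random table decides which pairs of lists are compatible. We turn such a table into interference by means of random linear hashing \cite{CW}. Yao and Jafar \cite{YJ} have also converted games into state-dependent interference, in order to study entanglement assistance. The main work here lies in the converses for arbitrary causal codes, and in the conversion of non-causal common-message codes into causal ones with the optimal loss.

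\section{Background and Channel Model}
Logarithms are to base $2$, and all channel and state alphabets are finite. The transmitter side information is $S\in\cS$, and receiver $k$ has side information $S_{R,k}$, which may be constant. These variables are i.i.d.\ over time and independent of the messages. The channel is memoryless and has no feedback. We write $O_k$ for everything that receiver $k$ observes in one channel use, namely its channel output together with $S_{R,k}$. With one receiver we drop the index $k$.

At time $i$ an informed encoder may use $S^i$ in the causal case and $S^n$ in the non-causal case. The corresponding capacities carry the superscripts $\ca$ and $\nc$. Messages are uniform and independent, and the criterion is average error, so encoders may be taken deterministic. The sum capacity is $C_\Sigma$. The capacity for one message wanted by all receivers is $C_0$. Constants in $O(\cdot)$ depend only on the number of users.

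A \emph{strategy} is a random variable $T$, independent of the side information, such that the input $X$ is a function of $(T,S)$. Only the induced map from states to inputs matters. Random coding over these maps achieves the rate $I(T;O)$ causally \cite{Shannon}. Likewise it achieves the common rate $\min_kI(T;O_k)$. Each $I(T;O_k)$ is concave in the distribution of the map. The single-user non-causal capacity \cite{GP} is the maximum over $P(U,X|S)$ of
\begin{equation}\label{eq:gp}
I(U;O)-I(U;S)=I(U;O|S_R)-I(U;S|S_R).
\end{equation}

In converse proofs we bound normalized mutual informations such as $\frac1nI(W;O^n)$ for every code. Fano's inequality then gives the bound on capacity. The variable $J$ denotes a time index that is uniform on $\{1,\dots,n\}$ and independent of everything else. Symbols without a time subscript refer to time $J$.

\section{The Single User Channel}\label{sec:single}
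Let $\lambda(x)=\log(x+2)+2$. The first lemma is the functional representation of \cite{LEG}, with side information handled by the Poisson matching argument of Li and Anantharam \cite{LA}. The Appendix gives the short proof.

\begin{lemma}\label{lem:frl}
Let $B-A-U$ be a Markov chain of finite random variables. One can realize $U$ as a function of $(A,\Xi)$, with $\Xi$ independent of $(A,B)$, so that
\[
H(U|\Xi,B)\le I(U;A|B)+\lambda\big(I(U;A|B)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:single}
For every $P(U,X|S)$ with $U$ finite, there is a strategy $T$ that induces the same distribution of $(S,X)$ and satisfies
\[
I(T;O)\ge I(U;O)-I(U;S)-\lambda\big(H(S|S_R)\big).
\]
In particular, $C^{\nc}-C^{\ca}\le\lambda(H(S|S_R))$ for a single user.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:frl} with $A=S$ and $B=S_R$. Generate $X$ from $(U,S)$ and a further independent variable $\Xi'$, and put $T=(\Xi,\Xi')$. Then
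\[
I(T;O)=I(T;O|S_R)\ge I(T,U;O|S_R)-H(U|T,S_R)\ge I(U;O|S_R)-H(U|\Xi,S_R).
\]
Now use Lemma~\ref{lem:frl} and (\ref{eq:gp}).
\end{proof}

\section{Packets, Tags and Random Projections}\label{sec:tools}
In our channels, one use carries several long \emph{packets}. A packet may be required to contain the current state among its entries. The channel attaches a short \emph{tag} to each pair of packets, and a receiver sees a random linear projection of a packet and the tags. An encoder that knows the future writes the next $\ell$ states into one packet and repeats it. The tag then stays constant, and its cost is spread over $\ell$ uses. A causal encoder has to change packets with the state. We will see that this creates interference with almost the full entropy of the state.

Let $K\ge2$ be the number of users, and let $b\ge1$ be an integer. Let $\F$ be the field with $Q=2^b$ elements, and put
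\begin{equation}\label{eq:par}
\ell=3K^2b,\qquad D=2\ell+6,\qquad \eta=\log(2D\ell)+2=O(\log(b+1)).
\end{equation}
A packet is an element of $\cA=\F^{2\ell}$. A tag function $\varphi:\cA\times\cA\to\F^3$ defines a bipartite graph $\Gamma$. Its two sides are $\cA\times\F^3$ and $\cA$, and $(a,t)$ is adjacent to $a'$ when $\varphi(a,a')=t$.

\begin{lemma}\label{lem:sparse}
There is a tag function such that any $v$ vertices of $\Gamma$, with $1\le v\le2Q^2$, span fewer than $Dv$ edges.
\end{lemma}
\begin{proof}
Choose the values of $\varphi$ independently and uniformly. There are at most $(2Q^{2\ell+3})^v$ sets of $v$ vertices, and each contains at most $v^2/4$ potential edges. Any $Dv$ potential edges are all present with probability at most $Q^{-3Dv}$. (The probability is zero if two of them prescribe different values at the same argument.) Since $ev/(4D)\le Q^2$, the probability of a violation of size $v$ is at most
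\[
(2Q^{2\ell+3})^v\Big(\frac{ev}{4D}\Big)^{Dv}Q^{-3Dv}\le(2Q^{2\ell+3-D})^v\le4^{-v}.
\]
The sum over $v\ge1$ is less than one.
\end{proof}

Fix such a $\varphi$. Call a packet $a$ \emph{heavy} for a list $\cL\subseteq\cA$ if $\varphi(a,\cdot)$ takes some value at least $2D$ times on $\cL$.

\begin{lemma}\label{lem:heavy}
(a) If $|\cL|\le Q^2$, then at most $|\cL|$ packets are heavy for $\cL$.

(b) Let $A,A'$ be random packets, and let the list $\cL$ be a function of a random variable $G$. Let $S'$ take at most $2^h$ values and always equal one of the first $\ell$ entries of $A'$. Suppose that with probability at least $1-1/h$ we have $A'\in\cL$ and $A$ is not heavy for $\cL$. Then
\[
H\big(S'\,\big|\,G,A,\varphi(A,A')\big)\le\eta.
\]
\end{lemma}
\begin{proof}
(a) An empty list has no heavy packets. Otherwise, suppose that there are $|\cL|$ heavy packets, and pair each with a value that witnesses this. Together with $\cL$ we get $2|\cL|$ vertices that span at least $2D|\cL|$ edges. This contradicts Lemma~\ref{lem:sparse}.

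(b) On the stated event, $A'$ is one of fewer than $2D$ packets determined by $(G,A,\varphi(A,A'))$. So $S'$ is one of at most $2D\ell$ values. Conditioning on the indicator of the event gives the bound $1+\log(2D\ell)+h\cdot\frac1h$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $Z$ be a random vector over $\F$ and $G$ a finite random variable. Let $Y=\Theta\cdot Z$, where $\Theta$ is a uniform vector independent of $(Z,G)$. Let $p=P_{Z|G}(Z|G)$.
\begin{itemize}
\item[(a)] If $Z$ takes at most $Q$ values for each value of $G$, then $H(Y|\Theta,G)\ge H(Z|G)-1$.
\item[(b)] $H(Y|\Theta,G)\ge(b/8-1)\Pr(p<Q^{-1/8})$.
\item[(c)] If $\cH$ is a set of size at most $Q^{1/2}$ determined by $G$, then $H(Y|\Theta,G)\le b+1-\frac b2\Pr(Z\in\cH)$.
\end{itemize}
\end{lemma}
\begin{proof}
Two distinct vectors have the same projection with probability $1/Q$. Hence, given $(Z,G)$, the mean of $P(Y|\Theta,G)$ over $\Theta$ is $p+(1-p)/Q$. By Jensen's inequality,
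\[
H(Y|\Theta,G)\ge\mathrm E\big[-\log\big(p+(1-p)/Q\big)\big].
\]
The right side is at least $H(Z|G)-\log(1+\mathrm E[1/p]/Q)$. Under the hypothesis of (a) we have $\mathrm E[1/p]\le Q$, which proves (a). The integrand is nonnegative, and it is at least $b/8-1$ when $p<Q^{-1/8}$. This proves (b). For (c), condition on the indicator of $Z\in\cH$. On that event $Y$ takes at most $Q^{1/2}$ values given $(\Theta,G)$.
\end{proof}

We will also use the fact that a uniform $N\times N$ matrix over $\F$ has expected nullity at most $1$. Indeed, row $i$ lies in the span of the earlier rows with probability at most $Q^{i-1-N}$.

\section{The Multiple Access Channel}\label{sec:mac}
Suppose that transmitter 2 knows $S$, and that transmitter 1 knows either nothing (a one-sided state) or the same $S$ (a common state). In both cases
\begin{equation}\label{eq:macgenie}
C^{\nc}_\Sigma-C^{\ca}_\Sigma\le H(S|S_R).
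\end{equation}
For a one-sided state this is \cite[Theorem~8]{Jafar}. For a common state it follows in the same way from the genie bound \cite[Theorem~7]{Jafar} and from \cite[Theorem~1]{LNW}. The latter states that the causal and non-causal capacity regions coincide if no node both transmits and receives, and all transmitters and receivers know the i.i.d.\ state.

\begin{theorem}\label{thm:mac}
Let $(S,S_R)$ have any distribution with $|\cS|\le2^h$, where $h\ge2$ is an integer. There is a two-user multiple access channel on which, for both a one-sided and a common state,
\[
C^{\nc}_\Sigma-C^{\ca}_\Sigma\ge H(S|S_R)-O(\log h).
\]
\end{theorem}

Take $K=2$ and $b=64h^2$, and identify $\cS$ with a subset of $\F$. Transmitter 1 inputs a packet $A_1$. Transmitter 2 inputs a packet and a position $\nu\in\{1,\dots,\ell\}$. The channel overwrites entry $\nu$ of this packet with $S$, and we call the result $A_2$. Put $Z=(A_1,\varphi(A_1,A_2))$. The channel output is
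\begin{equation}\label{eq:macout}
(\Theta,\Theta',Y,Y'),\qquad Y=\Theta\cdot Z,\qquad Y'=\Theta'\cdot A_1,
\end{equation}
where $\Theta$ and $\Theta'$ are independent uniform vectors drawn afresh at each use.

\begin{proof}[Proof: {[}Achievability{]}]
Divide time into blocks of $\ell$ uses. Throughout a block, transmitter 1 repeats one uniform packet $A_1$. Transmitter 2 repeats the packet that consists of the $\ell$ states of the block followed by zeros, and it chooses $\nu=i$ at the $i$th use. Overwriting changes nothing, so the tag is constant over the block.

Given the tag, the receiver has $2\ell$ linear equations for $A_1$, with a uniform coefficient matrix. Hence $H(A_1|O^\ell)\le3b+b$. The blocks form a memoryless channel with input $A_1$, so
\begin{equation}\label{eq:macach}
C^{\nc}_\Sigma\ge(2\ell-4)b/\ell\ge2b-1.
\end{equation}
This scheme does not use $S$ at transmitter 1.
\end{proof}

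\begin{proof}[Proof: {[}Converse{]}]
Consider any code in which both transmitters know $S$ causally. Let $W=(W_1,W_2)$ and $\rho=\frac1nI(W;O^n)$, and put
\[
T=(J,W,S^{J-1},O^{J-1}),\qquad G=(J,W_2,S^{J-1}).
\]
By causality, $(S,S_R,\Theta,\Theta')$ is independent of $T$. Also $Z$ is a function of $(T,S)$, and $A_2$ is a function of $(G,S)$. We claim that
\begin{align}
\rho&\le2b-H(Y|\Theta,T,S_R),\label{eq:m1}\\
\rho&\le b+H(Y'|\Theta',G).\label{eq:m2}
\end{align}
For (\ref{eq:m1}), the chain rule gives $\rho\le I(T;Y,Y'|\Theta,\Theta',S_R)$, which is at most the right side.

For (\ref{eq:m2}), let $V_i=(S_i,\Theta_i',Y_i')$. The pair $(W_1,V^n)$ is independent of $(W_2,\Theta^n)$, and $S_R^n$ depends on the other variables only through $S^n$. Therefore
\[
n\rho\le I(W;V^n,\Theta^n,Y^n)\le nb+I(W_1;V^n|W_2)\le nb+\sum_iH(Y_i'|\Theta_i',W_2,S^{i-1}).
\]

Suppose that $\rho>2b-h$. Then (\ref{eq:m2}) gives $H(Y'|\Theta',G)\ge b-h$. Let $\cL$ be the list of values that $A_2$ takes, for the given $G$, as $S$ varies. By Lemma~\ref{lem:heavy}(a), at most $2^h\le Q^{1/2}$ packets are heavy for $\cL$. Lemma~\ref{lem:hash}(c), applied to $Y'=\Theta'\cdot A_1$, gives
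\[
\Pr(A_1\text{ is heavy for }\cL)\le2(h+1)/b\le1/h.
\]
Since $G$ is a function of $T$, Lemma~\ref{lem:heavy}(b) gives $H(S|T,Z)\le\eta$. By Lemma~\ref{lem:hash}(a),
\[
H(Y|\Theta,T,S_R)\ge H(Z|T,S_R)-1\ge I(S;Z|T,S_R)-1\ge H(S|S_R)-\eta-1.
\]
Substituting in (\ref{eq:m1}), we obtain
\begin{equation}\label{eq:macconv}
\rho\le2b-H(S|S_R)+\eta+1.
\end{equation}
This also holds when $\rho\le2b-h$, because $H(S|S_R)\le h$. Comparison with (\ref{eq:macach}) proves the theorem.
\end{proof}

If transmitter 2 knew $A_1$, it could choose its packet for each state so as to keep the tag constant. The converse shows that a packet which carries data cannot be known in this way.

\section{The Broadcast Channel with Side Information}
\subsection{The Genie Bound}
Write $H_k=H(S|S_{R,k})$. Every $K$-receiver broadcast channel satisfies
\begin{equation}\label{eq:bcgenie}
C^{\nc}_\Sigma-C^{\ca}_\Sigma\le\sum_kH_k.
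\end{equation}
This combines \cite[Sec.~7.1]{Jafar} with \cite[Theorem~1]{LNW}, as follows. If $(R_1,\dots,R_K)$ is achievable non-causally, then it is achievable causally once all receivers are given $S$. So for any $\epsilon>0$ some causal code has $I(W_k;O_k^n,S^n)\ge n(R_k-\epsilon)$ for all $k$. Hence $I(W_k;O_k^n)\ge n(R_k-\epsilon-H_k)$. Use this code repeatedly, with independent random outer codes on the alphabets of $W_1,\dots,W_K$. This achieves the rates $\frac1nI(W_k;O_k^n)$ without the genie.

\subsection{Example: A Broadcast Channel with Tags}\label{sec:bcex}
Let $S_1,\dots,S_K$ be functions of $S$ with values in $\F$. From here on, the subscripts $j$ and $k$ refer to receivers. The input consists of $K$ packets and a position $\nu\in\{1,\dots,\ell\}$. The channel overwrites entry $\nu$ of packet $k$ with $S_k$, and we call the result $A_k$. Put
\[
\tau=\big(\varphi(A_k,A_j)\big)_{k\ne j},\qquad Z_k=(A_k,\tau),\qquad Y_k=\Theta_k\cdot Z_k.
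\]
The output at receiver $k$ is $(\Theta_k,Y_k)$, where the $\Theta_k$ are fresh independent uniform vectors. The side information $S_{R,k}$ is either $S_k$ or a constant.

\begin{lemma}\label{lem:bcach}
With non-causal side information, the private rates $b-1-H(S_k|S_{R,k})$, $1\le k\le K$, are simultaneously achievable when they are nonnegative. Their minimum is achievable as a common rate.
\end{lemma}
\begin{proof}
In a block of $\ell$ uses, let packet $k$ consist of the $\ell$ values of $S_k$ in the block followed by a uniform data vector $d_k\in\F^\ell$. Choose $\nu=i$ at the $i$th use. Then $Z_k$ is constant over the block. Given $\tau$ and the values of $S_k$, receiver $k$ has $\ell$ linear equations for $d_k$, with a uniform coefficient matrix. Thus
\[
H(d_k|O_k^\ell)\le3K(K-1)b+\ell H(S_k|S_{R,k})+b\le\ell+\ell H(S_k|S_{R,k}).
\]
Random coding across blocks achieves $\frac1\ell I(d_k;O_k^\ell)$. Take the $d_k$ independent for private messages and equal for a common message.
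\end{proof}

Now consider any causal code. For a common message put $W_k=W$. Define
\[
\delta_k=b-\tfrac1nI(W_k;O_k^n),\qquad G_k=(J,W_k,O_k^{J-1}),\qquad T=(G_1,\dots,G_K,S^{J-1}).
\]
The variables $T$, $S$ and $(\Theta_1,\dots,\Theta_K)$ are independent, and each $Z_k$ is a function of $(T,S)$. The chain rule gives
\begin{equation}\label{eq:b1}
\delta_k\ge H(Y_k|\Theta_k,G_k,S_{R,k})\ge0.
\end{equation}
Suppose that $S$ takes at most $Q$ values for each value of $S_{R,k}$. Condition further on $T$ and apply Lemma~\ref{lem:hash}(a). This gives
\begin{equation}\label{eq:b2}
\delta_k\ge H(Z_k|T,S_{R,k})-1\ge H_k-H(S|T,Z_k,S_{R,k})-1.
\end{equation}

\subsection{Private Messages}
\begin{theorem}\label{thm:private}
Let $K\ge2$, and let $S=(S_1,\dots,S_K)$ have any distribution with $|\cS|\le2^h$, where $h\ge2$ is an integer. Suppose that $S_{R,k}=S_k$. Then
\[
\sum_kH(S|S_k)-O(\log h)\le\sup\big(C^{\nc}_\Sigma-C^{\ca}_\Sigma\big)\le\sum_kH(S|S_k),
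\]
where the supremum is over all broadcast channels with this side information.
\end{theorem}

Here one encoder chooses all the packets, so the argument of Section~\ref{sec:mac} does not apply directly. The receivers supply the missing constraint. At high rates, receiver $j$ must be able to predict its own packet up to a short list, and it must be unable to predict the packet of receiver $k$.

\begin{proof}
The upper bound is (\ref{eq:bcgenie}). For the lower bound, use the channel of Section~\ref{sec:bcex} with $b=32Kh^2$. Lemma~\ref{lem:bcach} gives $C^{\nc}_\Sigma\ge K(b-1)$. It remains to show that every causal code satisfies
\begin{equation}\label{eq:goal}
\sum_k\delta_k\ge\sum_kH_k-K\big((K-1)\eta+1\big).
\end{equation}
Since $H_k\le h$, we may assume that $\sum_k\delta_k\le Kh$. Fix $j\ne k$.

\emph{Step 1: receiver $j$ can predict $Z_j$.} Given $G_j$, let $\cM$ be the set of $z$ such that
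\[
\Pr(Z_j=z\,|\,G_j,S_j=s)\ge Q^{-1/8}\quad\text{for some }s.
\]
Then $|\cM|\le2^hQ^{1/8}\le Q^{1/4}$. By (\ref{eq:b1}) and Lemma~\ref{lem:hash}(b),
\begin{equation}\label{eq:miss}
\Pr(Z_j\notin\cM)\le\frac{Kh}{b/8-1}\le\frac1{2h}.
\end{equation}

\emph{Step 2: receiver $j$ cannot predict $Z_k$.} The messages are independent, so
\[
I(W_k;O_k^n)\le I(W_k;O_k^n,O_j^n|W_j).
\]
Expand the right side by the chain rule. At each time, the state and the projection vectors are independent of the messages and of the past. Hence
\[
b-\delta_k\le H(Y_k|\Theta_k,G_j)+H(Y_j|\Theta_j,G_j,S_j).
\]
The last term is at most $\delta_j$ by (\ref{eq:b1}). Therefore $H(Y_k|\Theta_k,G_j)\ge b-Kh$.

Let $\cL$ be the list of packets that occur in $\cM$. Let $\cH$ be the set of pairs $(a,t)$ such that $a$ is heavy for $\cL$ and $t$ is a tag vector that occurs in $\cM$. Both are functions of $G_j$. By Lemma~\ref{lem:heavy}(a), $|\cH|\le|\cM|^2\le Q^{1/2}$. Lemma~\ref{lem:hash}(c) now gives
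\begin{equation}\label{eq:hit}
\Pr(Z_k\in\cH)\le\frac{2(Kh+1)}b\le\frac1{2h}.
\end{equation}

\emph{Step 3: $Z_k$ reveals $S_j$.} The words $Z_j$ and $Z_k$ have the same tag vector. So if $Z_j\in\cM$ and $Z_k\notin\cH$, then $A_j\in\cL$ and $A_k$ is not heavy for $\cL$. By (\ref{eq:miss}) and (\ref{eq:hit}), this event has probability at least $1-1/h$. The word $Z_k$ contains $A_k$ and $\varphi(A_k,A_j)$. Hence Lemma~\ref{lem:heavy}(b) gives $H(S_j|T,Z_k)\le\eta$.

Summing over $j\ne k$ gives $H(S|T,Z_k,S_k)\le(K-1)\eta$. With (\ref{eq:b2}) this proves (\ref{eq:goal}).
\end{proof}

\subsection{A Common Message}
Step 2 above used the independence of the messages, and for a common message the answer is different. Define
\begin{equation}\label{eq:gamma}
\gamma_K=\max_{m\in\{1,\dots,K\}}(m-1)\Big(\frac1m-\frac1{2K}\Big).
\end{equation}
Thus $\gamma_2=\frac14$, $\gamma_3=\frac13$, $\gamma_4=\frac5{12}$, and $1-\gamma_K\sim\sqrt{2/K}$ as $K\to\infty$.

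\begin{theorem}\label{thm:common}
Let $K\ge2$ and $H_*=\max_kH(S|S_{R,k})$. Every $K$-receiver broadcast channel satisfies
\begin{align}
C_0^{\nc}-C_0^{\ca}&\le\Big(1-\frac1K\Big)H_*+\frac{\lambda(H_*)}K,\label{eq:c1}\\
C_0^{\nc}-C_0^{\ca}&\le\gamma_KH(S)+K\lambda(H(S)).\label{eq:c2}
\end{align}
Neither leading constant can be reduced. There are channels with $H_*\to\infty$ whose advantage is at least $(1-1/K)H_*-O(\log H_*)$. There are also channels with no receiver side information and $H(S)\to\infty$ whose advantage is at least $\gamma_KH(S)-O(\log H(S))$.
\end{theorem}

\begin{proof}[Proof: {[}Upper bounds{]}]
Fix a non-causal code and let $\rho=\min_k\frac1nI(W;O_k^n)$. We build strategies that all reproduce the code's distribution of $(S,X)$ at time $J$.

\emph{Proof of (\ref{eq:c1}).} Let $U=(J,W,O_k^{J-1},S_{J+1}^n)$. The Gel'fand--Pinsker converse \cite{GP,EK} and (\ref{eq:gp}) give
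\[
\rho\le I(U;O_k)-I(U;S)\le I(X,S;O_k|S_{R,k})
\]
for every $k$. By Lemma~\ref{lem:single} there is a strategy $T_k$ with $I(T_k;O_k)\ge\rho-\lambda(H_*)$. For $j\ne k$, the same strategy satisfies
\[
I(T_k;O_j)\ge I(T_k,S;O_j|S_{R,j})-H(S|S_{R,j})=I(X,S;O_j|S_{R,j})-H_j\ge\rho-H_*.
\]
Mix $T_1,\dots,T_K$ with equal probabilities. By concavity, every receiver gets at least $\rho-(1-1/K)H_*-\lambda(H_*)/K$.

\emph{Proof of (\ref{eq:c2}).} Both capacities depend only on the marginal channels. So we may assume that $O_1,\dots,O_K$ are independent given $(X,S)$. Put
\[
c_k=\tfrac1nI(S^n;O_k^n|W)\le H(S),\qquad r_k=I(X,S;O_k).
\]
Since $I(W,S^n;O_k^n)\le nr_k$, we have
\begin{equation}\label{eq:rc}
\rho\le r_k-c_k.
\end{equation}

Take any ordering of the receivers, and label them $1,\dots,K$ in that order. Write $O_{[k]}=(O_1,\dots,O_k)$ and $U_k=(J,W,O_{[k]}^{J-1},S_{J+1}^n)$. The Csisz\'ar sum identity \cite{EK} reads
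\[
\sum_iI\big(O_{[k],i};S_{i+1}^n\,\big|\,W,O_{[k]}^{i-1}\big)=\sum_iI\big(O_{[k]}^{i-1};S_i^n\,\big|\,W,S_{i+1}^n\big),
\]
and its right side equals $nI(U_k;S)$. Hence $\frac1nH(O_{[k]}^n|W)=H(O_{[k]}|U_k)+I(U_k;S)$. Subtracting $\frac1nH(O_{[k]}^n|W,S^n)=H(O_{[k]}|X,S)$ gives
\begin{equation}\label{eq:chain}
I(U_k;S)+I(X,S;O_{[k]}|U_k)=\tfrac1nI(S^n;O_{[k]}^n|W)\le c_1+\dots+c_k.
\end{equation}
The inequality holds because the output sequences are independent given $(W,S^n)$.

The variable $U_{k-1}$ is a function of $U_k$, where $U_0$ is constant. Generate $U_1,\dots,U_K$ in turn by Lemma~\ref{lem:frl}, with $A=(S,U_{k-1})$, $B=U_{k-1}$ and independent variables $\Xi_k$. Then generate $X$ from $(U_K,S)$ and one more independent variable. Let $T$ collect these $K+1$ independent variables. Then $T$ is a strategy, and $H(U_k|T)\le I(U_k;S)+K\lambda(H(S))$. By (\ref{eq:chain}),
\begin{align*}
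I(T;O_k)&\ge I(U_k;O_k)-H(U_k|T)\\
&=r_k-I(X,S;O_k|U_k)-H(U_k|T)\\
&\ge r_k-(c_1+\dots+c_k)-K\lambda(H(S)).
\end{align*}
We also have $I(T;O_k)\ge I(T,S;O_k)-H(S)=r_k-H(S)$. Combining both bounds with (\ref{eq:rc}) gives
\[
I(T;O_k)\ge\rho-L_k-K\lambda(H(S)),\qquad L_k=\min\Big\{\sum_{j\text{ before }k}c_j,\ H(S)-c_k\Big\}.
\]

By concavity, it suffices to find a random ordering with $\mathrm E L_k\le\gamma_KH(S)$ for all $k$. By the minimax theorem, it suffices to find, for each probability vector $\mu$, an ordering with $\sum_k\mu_kL_k\le\gamma_KH(S)$. By continuity we may take all $\mu_k>0$. Let $x=\sum_k\mu_kc_k\in[0,H(S)]$.

Choose a uniformly random set of $i$ receivers. Place them first, in increasing order of $c_k/\mu_k$, as in Smith's scheduling rule \cite{Smith}. For these receivers use the first term of $L_k$. Each pair $\{j,k\}$ among them contributes
\[
\min(\mu_kc_j,\mu_jc_k)\le\sqrt{\mu_jc_j\,\mu_kc_k}\le\tfrac12(\mu_jc_j+\mu_kc_k).
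\]
For the other receivers use the second term of $L_k$. The expected weighted loss is then at most
\[
\frac1K\Big[\binom i2x+(K-i)\big(H(S)-x\big)\Big].
\]
The minimum of this expression over $0\le i\le K$ is
\[
\frac1K\sum_{k=1}^K\min\{(k-1)x,\ H(S)-x\}.
\]
This function of $x$ vanishes at $0$ and is linear between consecutive points of $\{0\}\cup\{H(S)/m:1\le m\le K\}$. At $x=H(S)/m$ it equals $(m-1)(\frac1m-\frac1{2K})H(S)$. So it never exceeds $\gamma_KH(S)$.
\end{proof}

\begin{proof}[Proof: {[}Tightness{]}]
Fix $2\le m\le K$ and an integer $h\ge2$ with $2^h\ge K$. Let $S$ be a uniform polynomial of degree less than $m$ over $\mathrm{GF}(2^h)$. Let $S_1,\dots,S_K$ be its values at $K$ distinct points. Use the channel of Section~\ref{sec:bcex} with $b\ge mh/2$, identifying $\mathrm{GF}(2^h)$ with a subset of $\F$. Then $|\cS|\le Q^2$. We claim that every causal code satisfies
\begin{equation}\label{eq:tour}
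\sum_kH(S|T,Z_k)\le\binom m2h+K^2\log(4D\ell).
\end{equation}

Fix the value of $T$ and a pair $k<j$. Each state determines an edge of $\Gamma$ between the vertices $(A_k,\varphi(A_k,A_j))$ and $A_j$. The first vertex is a function of $Z_k$, and the second is a function of $Z_j$. As the state varies, these edges form a graph on at most $2Q^2$ vertices. By Lemma~\ref{lem:sparse}, every nonempty subgraph of it has a vertex of degree less than $2D$. Remove such vertices one at a time, and direct the remaining edges of each away from it. Every out-degree is then less than $2D$.

Do this for all pairs. Each state now defines a tournament on the receivers, in which $k$ points to $j$ if their edge is directed from the vertex of $k$ to the vertex of $j$. Let $N_k$ be the set of receivers to which $k$ points. Given $(T,Z_k,N_k)$, each $A_j$ with $j\in N_k$ has fewer than $2D$ possible values. So each $S_j$ with $j\in N_k\cup\{k\}$ has at most $2D\ell$ possible values. These evaluations leave at most $(m-1-|N_k|)^+$ free coefficients in $S$. Since $N_k$ has entropy at most $K$,
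\[
H(S|T,Z_k)\le K+K\log(2D\ell)+h\,\mathrm E(m-1-|N_k|)^+.
\]
Any $u$ vertices of a tournament have total out-degree at least $\binom u2$. Apply this to the $u$ receivers with $|N_k|<m-1$. It gives
\[
\sum_k(m-1-|N_k|)^+\le u(m-1)-\binom u2\le\binom m2,
\]
and (\ref{eq:tour}) follows.

We make two choices of parameters. In each, $S$ is uniform on exactly $Q$ values given $S_{R,k}$, so that $H_k=b$. Then (\ref{eq:b2}) and (\ref{eq:tour}) give
\begin{equation}\label{eq:sumc}
\sum_k\tfrac1nI(W_k;O_k^n)\le\binom m2h+O(\log h)
\end{equation}
for every causal code, with private messages or with a common message.

First take $m=2$, $b=h$ and $S_{R,k}=S_k$. Then $H_*=h$ and $C_0^{\ca}\le h/K+O(\log h)$. Lemma~\ref{lem:bcach} gives $C_0^{\nc}\ge h-1$. This matches (\ref{eq:c1}).

Next take $b=mh$, with no receiver side information. Then $H(S)=mh$ and $C_0^{\ca}\le\frac{m(m-1)}{2K}h+O(\log h)$. Lemma~\ref{lem:bcach} gives $C_0^{\nc}\ge(m-1)h-1$. For the value of $m$ that attains (\ref{eq:gamma}), this matches (\ref{eq:c2}).
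\end{proof}

\subsection{The Multiplicative Advantage}
\begin{theorem}\label{thm:ratio}
Every $K$-receiver broadcast channel satisfies $C^{\nc}_\Sigma\le K\big(C^{\ca}_\Sigma+\lambda(H_*)\big)$. For each $K\ge2$ and all large integers $h$, there is a channel with $H_*=h$ and
\[
C^{\nc}_\Sigma\ge K(h-1),\qquad C^{\ca}_\Sigma\le h+O(\log h).
\]
\end{theorem}
\begin{proof}
Each rate is at most the corresponding single-user non-causal capacity. By Lemma~\ref{lem:single}, that capacity is at most $C^{\ca}_\Sigma+\lambda(H_*)$. For the example, take the channel above with $m=2$, $b=h$ and $S_{R,k}=S_k$. Apply Lemma~\ref{lem:bcach} and (\ref{eq:sumc}) with private messages.
\end{proof}

On this channel, a transmitter that knows the future serves every receiver within one bit of its single-user capacity at the same time. A causal transmitter can do essentially no better than time division.

\section{The Relay Channel}
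For the physically degraded relay channel with $S$ known at the source and the relay, and $S_R$ known at the destination, Jafar \cite[Sec.~8.1]{Jafar} gives the bound $C^{\nc}-C^{\ca}\le H(S|S_R)$. This bound is attained as well.

\begin{theorem}\label{thm:relay}
Let $(S,S_R)$ have any distribution with $|\cS|\le2^h$, where $h\ge2$ is an integer. There is a physically degraded relay channel, with $S$ known at the source and the relay, for which
\[
C^{\nc}-C^{\ca}\ge H(S|S_R)-O(\log h).
\]
\end{theorem}
\begin{proof}
Use the channel of Section~\ref{sec:mac}, with the source as transmitter 1 and the relay as transmitter 2. The relay and the destination both receive the output (\ref{eq:macout}), which we denote by $\tilde O$. The channel is therefore physically degraded. The scheme that gave (\ref{eq:macach}) sends no data from transmitter 2, so $C^{\nc}\ge2b-1$.

For a causal code with message $W$, define $\rho$ and $T$ as in Section~\ref{sec:mac}, and let $G=(J,S^{J-1},\tilde O^{J-1})$. As before, $G$ is a function of $T$, the word $Z$ is a function of $(T,S)$, and $A_2$ is a function of $(G,S)$. The current state and projection vectors are independent of $T$, so (\ref{eq:m1}) holds. Moreover,
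\[
n\rho\le I(W;\tilde O^n,S^n)=\sum_iI(W;Y_i,Y_i'\,|\,\tilde O^{i-1},S^i,\Theta_i,\Theta_i')\le n\big(b+H(Y'|\Theta',G)\big),
\]
which is (\ref{eq:m2}). The derivation of (\ref{eq:macconv}) used only these facts.
\end{proof}

\section{Conclusion}
For a single user, knowledge of future states is worth at most about the logarithm of the missing entropy $H(S|S_R)$. With a second transmitter or a relay, it can be worth all of that entropy. In a broadcast channel with private messages, where each receiver knows its own component of the state, it can be worth the sum of the missing entropies of all the receivers. For a common message the worst case lies in between, with sharp constants $1-1/K$ and $\gamma_K$.

These are worst-case statements, and they are informative when the missing entropy is large compared with $\log\log|\cS|$. The extremal channels have large alphabets and a non-explicit tag function, although their codes need a look-ahead of only $O(\log^2|\cS|)$ symbols.

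We do not determine the largest advantage in sum capacity for private messages when no receiver has side information. It is at most $KH(S)$ by (\ref{eq:bcgenie}). It is at least $(K-1)H(S)-O(\log h)$: apply Theorem~\ref{thm:private} with $S_1=S$ and the other components constant, and regard $S_1$ as part of the first channel output.

\appendix
\section{Proof of Lemma~\ref{lem:frl}}
Let $\Xi=(\Xi_u)$ be independent exponential variables of mean one, independent of $(A,B)$. Write $p(u)=P(u|A)$ and $p'(u)=P(u|B)$, and let $U$ minimize $\Xi_u/p(u)$. Given $(A,B)$, the variable $U$ has distribution $p$. Given also $U=u$, the minimum $\xi=\Xi_u/p(u)$ is exponential of mean one. The variables $\Xi_v-p(v)\xi$, for $v\ne u$, are exponential of mean one and independent of $\xi$.

Let $N$ be the rank of $U$ when the symbols are sorted by $\Xi_v/p'(v)$. Then $U$ is a function of $(N,\Xi,B)$. A symbol $v$ precedes $u$ only if $\Xi_v\le p'(v)\xi p(u)/p'(u)$. This has conditional probability at most $p'(v)p(u)/p'(u)$. Hence $\mathrm E[N|A,B,U]\le1+\omega$, where $\omega=p(U)/p'(U)$.

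We have $\mathrm E\log\omega=I(U;A|B)$ and $\mathrm E[1/\omega]\le1$. By Jensen's inequality,
\[
\mathrm E\log N\le\mathrm E\log\omega+\mathrm E\log(1+1/\omega)\le I(U;A|B)+1.
\]
Every positive integer random variable satisfies $H(N)\le\mathrm E\log N+\log(\mathrm E\log N+1)+1$ \cite[Appendix~B]{LEG}. Since $H(U|\Xi,B)\le H(N)$, the lemma follows.\qed

\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Channels with side information at the transmitter,'' {\em IBM J. Res. Develop.}, vol.~2, pp.~289--293, 1958.

\bibitem{GP} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' {\em Probl. Control Inform. Theory}, vol.~9, pp.~19--31, 1980.

\bibitem{Jafar} S.~A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' {\em IEEE Trans. Inform. Theory}, vol.~52, pp.~5468--5474, 2006. Theorem and section numbers refer to the arXiv version.

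\bibitem{LNW} A.~Lapidoth, B.~Ni, and L.~Wang, ``The equivalence of causal and noncausal state information on bipartite networks with state-cognizant receivers,'' arXiv:2604.25504, 2026.

\bibitem{LEG} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' {\em IEEE Trans. Inform. Theory}, vol.~64, 2018. arXiv:1701.02827.

\bibitem{Steinberg} Y.~Steinberg, ``Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information,'' {\em IEEE Trans. Inform. Theory}, vol.~51, pp.~2867--2877, 2005.

\bibitem{SK} S.~Sigurjonsson and Y.-H. Kim, ``On multiple user channels with causal state information at the transmitters,'' arXiv:cs/0508096, 2005.

\bibitem{SS} Y.~Steinberg and S.~Shamai, ``Achievable rates for the broadcast channel with states known at the transmitter,'' in {\em Proc. IEEE Int. Symp. Inform. Theory}, 2005.

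\bibitem{NEC} C.~Nair, A.~El~Gamal, and Y.-K. Chia, ``An achievability scheme for the compound channel with state noncausally available at the encoder,'' arXiv:1004.3427, 2010.

\bibitem{HLL} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.

\bibitem{LS} A.~Lapidoth and Y.~Steinberg, ``The multiple-access channel with causal side information: Common state,'' {\em IEEE Trans. Inform. Theory}, vol.~59, 2013.

\bibitem{FV} U.~Feige and O.~Verbitsky, ``Error reduction by parallel repetition: A negative result,'' {\em Combinatorica}, vol.~22, pp.~461--478, 2002.

\bibitem{CW} J.~L. Carter and M.~N. Wegman, ``Universal classes of hash functions,'' {\em J. Comput. System Sci.}, vol.~18, pp.~143--154, 1979.

\bibitem{YJ} Y.~Yao and S.~A. Jafar, ``Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance,'' arXiv:2606.05412, 2026.

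\bibitem{LA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' {\em IEEE Trans. Inform. Theory}, vol.~67, 2021.

\bibitem{EK} A.~El~Gamal and Y.-H. Kim, {\em Network Information Theory}. Cambridge University Press, 2011.

\bibitem{Smith} W.~E. Smith, ``Various optimizers for single-stage production,'' {\em Naval Res. Logist. Quart.}, vol.~3, pp.~59--66, 1956.
\end{thebibliography}
\end{document}
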